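# Exact Limits of Item-Side Debiasing for Matrix Factorization under Popularity Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain Adversarial Matrix Factorization (DAMF) counters selection bias by penalizing the item factors, while the user factors still minimize the naive loss. We determine how far any method of this form can be improved, for the squared loss and propensities that depend only on the item. For training on the expected naive loss with $r$ latent dimensions, we characterize the optimal worst-case spectral error exactly. Weight decay proportional to the *square* of item popularity attains it, and no discriminator does better.

With unrestricted popularity, the optimal error is the geometric mean of the top $r+1$ singular values. With popularity ratio $\Gamma$, the optimal factor over the best rank-$d$ spectral error, for $d\le r$, is an explicit elliptic constant of order $\Gamma^{1/(2\lfloor r/d\rfloor)}$. For bounded ratings whose best rank-$d$ mean squared error is at most $\eta$, unrestricted popularity gives the optimal mean squared error $\eta^{1-d/(r+1)}$, up to factors depending on $r$. Weighting by the true propensities attains $\eta$. The mean squared error lower bounds extend to sampled feedback as the number of users grows.

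## 1 Introduction

A recommender is judged on all user–item pairs, but its training ratings are concentrated on popular items. Inverse propensity scoring (IPS) corrects this mismatch by reweighting the observed losses [15]. Because propensities are hard to estimate, Saito [12] treated the problem as unsupervised domain adaptation and bounded the ideal loss through an $\mathcal H\Delta\mathcal H$-divergence. The accompanying algorithm, DAMF, trains the item factors so that a discriminator cannot tell popular items from rare ones.

The discriminator is only a proxy for the divergence, and [12] leaves the gap between its theory and its algorithm open. One could try a deeper discriminator, finer popularity classes, or another divergence between item factors. All such variants change the item factors and then let each user fit the biased data. We call the resulting predictors *item-side*.

In this study, we ask how accurate an item-side predictor can be when its item factors are chosen with full knowledge of the ratings. We use the squared loss and pure popularity bias, which is the bias that DAMF targets. The main idea is a dichotomy for one convex program. If its solution has low rank, that solution is an accurate item-side predictor. Otherwise, the solution yields a small instance on which every item-side predictor is inaccurate.

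Our contributions are as follows. They concern training on the expected naive loss unless we state otherwise.

- We characterize the minimax spectral error of item-side predictors for given bounds on the singular values and the popularity ratio. Squared-popularity weight decay attains it exactly (Theorem 1).
- We evaluate this error in closed form for unrestricted popularity, and find the exact approximation factor for every finite popularity ratio (Theorem 2).
- We derive rates for the ideal mean squared error (MSE) that are sharp up to factors depending on the latent dimension (Theorem 3). The lower bounds persist under sampling with sufficiently many users (Theorem 4).
- We show that the DAMF objective, without an added $L_2$ term, can have constant error where the optimal item-side error is arbitrarily small (Proposition 1).

## 2 Preliminaries

This section fixes the notation and defines the predictors under study.

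### 2.1 Notation and Formulation

There are $m$ users and $n$ items. The true and predicted rating matrices are $R,\widehat R\in\mathbb R^{m\times n}$, and we normalize them as $A=R/\sqrt{mn}$ and $X=\widehat R/\sqrt{mn}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Singular values $\sigma_j$ are in decreasing order and padded with zeros. The ideal MSE and the spectral error are

$$\mathcal L_{\rm ideal}(\widehat R)=\|A-X\|_F^2,\qquad \mathcal L_{\rm spec}(\widehat R)=\|A-X\|.$$

Their minima over rank-$d$ predictions are $\mathrm{OPT}_d=\sum_{j>d}\sigma_j(A)^2$ and $\sigma_{d+1}(A)$. Throughout, $r$ is the learner's latent dimension and $1\le d\le r$.

The rating of $(u,i)$ is observed with probability $P_{u,i}=p_i\in(0,1)$. An **instance** is a pair $(R,p)$, and its **popularity ratio** is $\max_i p_i/\min_i p_i$. Let $w_i=np_i/\sum_jp_j$ and $W=\mathrm{diag}(w_i)$. The expected naive loss is

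$$\mathcal L(\widehat R\mid P)=\|(A-X)W^{1/2}\|_F^2 .$$

### 2.2 Naive and Inverse Propensity Score Estimators

By a change of measure, minimizing the expected naive loss over rank $r$ gives MSE at most $\Gamma\cdot\mathrm{OPT}_r$ when the popularity ratio is at most $\Gamma$. With the true propensities, the expected IPS loss equals the ideal loss [15], so its minimizer attains $\mathrm{OPT}_r$.

### 2.3 Item-Side Predictors

**Definition 1.** A prediction $\widehat R=UV^\top$ with $V\in\mathbb R^{n\times r}$ is *item-side* if there is $\rho\ge0$ such that every row $U_u$ minimizes

$$\sum_i w_i\,(R_{u,i}-U_uV_i^\top)^2+\rho\|U_u\|^2. \tag{1}$$

Both $V$ and $\rho$ may depend arbitrarily on the instance.

Consider any objective $\mathcal L(UV^\top\mid P)+\rho'\|U\|_F^2+\Psi(V)$ with $\rho'\ge0$. It is convex in $U$, so every point that is stationary in $U$ is item-side. This covers DAMF with any discriminator on the item factors, any grouping of the items, and any trade-off parameter.

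Solving Eq. (1) gives

$$A-X=AW^{1/2}FW^{-1/2},\qquad F=I-W^{1/2}V(V^\top WV+\rho I)^{+}V^\top W^{1/2}. \tag{2}$$

Here $0\preceq F\preceq I$ and $\mathrm{rank}(I-F)\le r$. In particular, $\|F\|=1$ whenever $n>r$.

## 3 Main Results

We first construct hard instances. We then give a matching algorithm and evaluate the resulting bound. All proofs are in the supplementary materials.

### 3.1 Lower Bound

**Definition 2.** A real square matrix $B$ is *$\Gamma$-admissible* if $B=ZDZ^{-1}$, where $D$ is positive diagonal, $Z$ is real, and $\|Z\|\|Z^{-1}\|\le\sqrt\Gamma$. For $\infty\ge s_1\ge\dots\ge s_{r+1}>0$ and $\Gamma\in[1,\infty]$, let

$$\Lambda(s,\Gamma)=\sup\{\lambda_{\min}(B):\ B\text{ is $\Gamma$-admissible of order }r+1,\ \sigma_j(B)\le s_j\ \forall j\}.$$

For $\Gamma=1$, admissible matrices are symmetric and $\Lambda=s_{r+1}$. For larger $\Gamma$, the smallest eigenvalue can exceed the smallest singular value. The next lemma turns this excess into prediction error.

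**Lemma 1.** Let $B$ be $\Gamma$-admissible of order $r+1$. There is an instance with $m=n=r+1$, popularity ratio at most $\Gamma$, and $\sigma_j(A)=\sigma_j(B)$ for all $j$, on which every item-side predictor satisfies

$$\mathcal L_{\rm spec}(\widehat R)\ge\lambda_{\min}(B).$$

### 3.2 Algorithm

For $\tau>0$, *squared-popularity weight decay* solves

$$\min_{U,V}\ \mathcal L(UV^\top\mid P)+\tau\Big(\frac1m\sum_u\|U_u\|^2+\frac1n\sum_i w_i^2\|V_i\|^2\Big). \tag{3}$$

Its convex counterpart has the unique solution

$$X_\tau=\arg\min_X\ \|(A-X)W^{1/2}\|_F^2+2\tau\|XW\|_* . \tag{4}$$

The exponent 2 in Eq. (3) makes $W$ cancel from the optimality condition of Eq. (4).

**Lemma 2.** Let the popularity ratio be at most $\Gamma$, and let $k=\mathrm{rank}(X_\tau)$.

(a) $\|A-X_\tau\|\le\tau$ and $\|A-X_\tau\|_F^2\le(k+d)\tau^2+\mathrm{OPT}_d$.

(b) If $k\le r$, then $\sqrt{mn}\,X_\tau$ is item-side, and it is the prediction of every global minimizer of Eq. (3).

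(c) If $k>r$, there is a $\Gamma$-admissible $B$ of order $r+1$ with $\lambda_{\min}(B)>\tau$ and $\sigma_j(B)\le\sigma_j(A)$ for all $j$.

Together, the two lemmas determine the minimax error.

**Theorem 1. (Exact Limit of Item-Side Debiasing)** Suppose $\Lambda(s,\Gamma)<\infty$. Over all instances with popularity ratio at most $\Gamma$ and $\sigma_j(A)\le s_j$ for $j\le r+1$,

$$\sup_{(R,p)}\ \inf_{\widehat R\ \text{item-side}}\ \mathcal L_{\rm spec}(\widehat R)=\Lambda(s,\Gamma).$$

On every such instance, the global minimizers of Eq. (3) with $\tau=\Lambda(s,\Gamma)$ have spectral error at most $\Lambda(s,\Gamma)$.

### 3.3 Explicit Bounds

Let $\mathrm K(\kappa)$ be the complete elliptic integral of the first kind with modulus $\kappa$. The function $\mu(\kappa)=\frac\pi2\,\mathrm K(\sqrt{1-\kappa^2})/\mathrm K(\kappa)$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$. For $1<\Gamma<\infty$ and an integer $q\ge1$, define $\Gamma_q>1$ and $C(\Gamma,q)$ by

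$$\mu(1/\Gamma_q)=\frac{\mu(1/\Gamma)}{q},\qquad C(\Gamma,q)=\frac{\Gamma_q^{1/2}+\Gamma_q^{-1/2}}2 .$$

**Theorem 2. (Closed Forms)**

(a) If all $s_j$ are finite, then $\Lambda(s,\infty)=(s_1s_2\cdots s_{r+1})^{1/(r+1)}$.

(b) Let $1<\Gamma<\infty$ and $q=\lfloor r/d\rfloor$. If $s_1=\dots=s_d=\infty$ and $s_{d+1}=\dots=s_{r+1}=1$, then $\Lambda(s,\Gamma)=C(\Gamma,q)$. Moreover,

$$\tfrac14(2\sqrt\Gamma)^{1/q}\le C(\Gamma,q)\le\Gamma^{1/(2q)}.$$

By scaling, $C(\Gamma,q)$ is the smallest factor for which item-side predictors can guarantee $\mathcal L_{\rm spec}\le C\,\sigma_{d+1}(A)$. Extra latent dimensions improve this factor only when $r$ reaches the next multiple of $d$. For $\Gamma=10^4$, it is approximately $50.0$, $3.61$ and $1.21$ at $r=d$, $2d$ and $4d$.

We next turn to the ideal loss of [12]. Define

$$\mathcal E(\eta,\Gamma)=\sup_{(R,p)}\ \inf_{\widehat R\ \text{item-side}}\mathcal L_{\rm ideal}(\widehat R),$$

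where the supremum is over instances with $|R_{u,i}|\le1$, $\mathrm{OPT}_d\le\eta$, and popularity ratio at most $\Gamma$.

**Theorem 3. (Optimal Rates for the Ideal Loss)** Let $0<\eta\le1$ and $1<\Gamma\le\infty$. Let $s$ consist of $d$ ones followed by $r+1-d$ copies of $\sqrt\eta$. Then

$$\frac{\Lambda(s,\Gamma)^2}{(r+1)^2}\le\mathcal E(\eta,\Gamma)\le(2r+1)\,\Lambda(s,\Gamma)^2. \tag{5}$$

The following explicit bounds also hold.

(a) For unrestricted popularity,
$$\frac{\eta^{1-d/(r+1)}}{(r+1)^2}\le\mathcal E(\eta,\infty)\le5\,\eta^{1-d/(r+1)}.$$

(b) For finite $\Gamma$ and $q=\lfloor r/d\rfloor$,
$$\frac{\Gamma^{1/q}\eta}{16(r+1)^2}\le\mathcal E(\eta,\Gamma)\le(2r+1)\,\Gamma^{1/q}\eta,$$
where the lower bound requires $\eta$ to be sufficiently small in terms of $d$, $r$ and $\Gamma$.

(c) For $r=d$, the value $\mathcal E(\eta,\Gamma)$ equals $\min\{\Gamma\eta,\ \eta^{1/(d+1)}\}$ up to factors depending only on $d$.

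Each upper bound is achieved by Eq. (3), with $\tau$ depending only on $d,r,\eta,\Gamma$.

The upper bound in (a) contains no divergence term and no propensity. The matching lower bound shows that no item-side method can improve its exponent.

The instances of Lemma 1 are small and use expected losses. The lower bound survives when both simplifications are removed.

**Theorem 4. (Lower Bound for Sampled Feedback)** Take the instance of Lemma 1. Replace each item by $L$ copies, where $L\min_ip_i\ge8\log(4r+4)$, and each user by $m/(r+1)$ copies. Draw $O_{u,i}\sim\mathrm{Bernoulli}(p_i)$ independently. Let $U_u$ be the minimum-norm minimizer of Eq. (1) with $O_{u,i}$ in place of $w_i$.

For fixed $L$, with probability tending to one as $m\to\infty$,

$$\mathcal L_{\rm ideal}(UV^\top)\ge\frac{\lambda_{\min}(B)^2}{128}\quad\text{simultaneously for all }V\in\mathbb R^{n\times r}\text{ and }\rho\ge0.$$

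Copying preserves the rating values, the popularity ratio, and the nonzero singular values of $A$. Hence the lower bounds of Theorem 3 carry over, up to an absolute constant. They hold even when $V$ is chosen after seeing the sample and treats copies of an item differently.

## 4 Comparison with Existing Methods

The DAMF objective in Eq. (9) of [12], with the expected squared loss, is

$$\mathcal L(UV^\top\mid P)-\beta\inf_\theta\mathrm{CE}(V,\theta). \tag{6}$$

Here $\mathrm{CE}$ is the sum of the two class-averaged cross-entropies of a linear logistic discriminator. The discriminator separates the 20% most popular items from the rest.

**Proposition 1.** For every $r\ge1$ and $\eta\in(0,1]$, there is an instance with $|R_{u,i}|\le1$ and $\mathrm{OPT}_1\le\eta$ on which every global minimizer of Eq. (6), for every $\beta\ge0$, has ideal MSE $4/5$.

| Method | Worst-case ideal MSE |
|---|---|
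| Naive factorization and DAMF, without an $L_2$ term | at least $4/5$ |
| Best item-side predictor | $\Theta_r(\eta^{1-d/(r+1)})$ |
| Squared-popularity weight decay | at most $5\eta^{1-d/(r+1)}$ |
| IPS with true propensities | at most $\eta$ |

Table 1: Training on expected losses, with ratings in $[-1,1]$, $\mathrm{OPT}_d\le\eta$, and unrestricted item popularity.

Thus, replacing the regularization in Eq. (6) can turn a constant error into one that vanishes with $\eta$. However, at a fixed latent dimension, no item-side replacement reaches the IPS rate. Eq. (3) uses the relative popularities $w_i$, which would also suffice for IPS in this model. Its role is to show that the lower bounds are attained.

## 5 Related Work

### 5.1 Adversarial Debiasing and Domain Adaptation

DAMF [12] combines the theory of Ben-David et al. [3] with adversarial training [6] and frequency-agnostic embeddings [7]. Zhao et al. [18] and Johansson et al. [9] showed that invariant representations can be inaccurate. Their arguments concern representations that align the two domains. Our lower bounds apply to every item representation, aligned or not, and arise from the naive fit of the user factors. The later method of Saito and Nomura [13] penalizes the whole prediction matrix. It therefore acts on the user factors as well and is not covered by Definition 1.

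### 5.2 Weighted Trace Norms and Matrix Analysis

Salakhutdinov and Srebro [14] introduced weight decay proportional to a power $\alpha$ of popularity and tested $\alpha\in[0,1]$. Eq. (3) corresponds to $\alpha=2$. The guarantees in [5, 10] concern $\alpha=1$ and smoothed variants, and measure error under the sampling distribution. Converting them to the ideal loss costs a factor that depends on the smallest propensity. Stewart [16] bounded weighted projections uniformly over the weights, but that bound depends on the subspace and can be arbitrarily large. We are not aware of an earlier minimax analysis of item-side predictors.

Several proof ideas are borrowed. The determinant and arithmetic–geometric mean argument behind Theorem 3(a) follows DeVore, Petrova and Wojtaszczyk [4], who obtained exponents of the same form for greedy reduced bases. Beckermann and Townsend [2] bound singular values using Zolotarev's rational functions and low-rank structure. Our extremal matrix for Theorem 2(b) is the classical compressed shift, and its alternating-sign scaling is in the spirit of Bauer [1]. For $q=1$, the quantity $C(\Gamma,1)^2$ is the Kantorovich constant.

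## 6 Conclusion

For the expected squared loss under item popularity bias, we determined the exact worst-case spectral error of item-side debiasing. A quadratic penalty attains it, so no discriminator on the item factors can give a better worst-case guarantee. The corresponding MSE rates separate these methods polynomially from propensity weighting.

The bounds in Eq. (5) still differ by a polynomial in $r$. Our upper bounds also do not cover sampled feedback or user-dependent propensities. Another open direction is to quantify how much user-side regularization is needed to reach the IPS rate.

## Bibliography

[1] F. L. Bauer. Optimally scaled matrices. *Numerische Mathematik*, 5, 1963.

[2] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38, 2017.

[3] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79, 2010.

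[4] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37, 2013.

[5] R. Foygel, R. Salakhutdinov, O. Shamir, and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. In *NIPS*, 2011.

[6] Y. Ganin et al. Domain-adversarial training of neural networks. *Journal of Machine Learning Research*, 17, 2016.

[7] C. Gong, D. He, X. Tan, T. Qin, L. Wang, and T.-Y. Liu. FRAGE: Frequency-agnostic word representation. In *NeurIPS*, 2018.

[8] Y. Jiang, W. W. Hager, and J. Li. The geometric mean decomposition. *Linear Algebra and its Applications*, 396, 2005.

[9] F. D. Johansson, D. Sontag, and R. Ranganath. Support and invertibility in domain-invariant representations. In *AISTATS*, 2019.

[10] S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *Journal of Machine Learning Research*, 13, 2012.

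[11] T. W. Ng and C. Y. Tsang. Chebyshev–Blaschke products: Solutions to certain approximation problems and differential equations. *Journal of Computational and Applied Mathematics*, 277, 2015.

[12] Y. Saito. Offline recommender learning meets unsupervised domain adaptation. Early version of arXiv:1910.07295.

[13] Y. Saito and M. Nomura. Towards resolving propensity contradiction in offline recommender learning. In *IJCAI*, 2022.

[14] R. Salakhutdinov and N. Srebro. Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. In *NIPS*, 2010.

[15] T. Schnabel, A. Swaminathan, A. Singh, N. Chandak, and T. Joachims. Recommendations as treatments: Debiasing learning and evaluation. In *ICML*, 2016.

[16] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

[17] G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra and its Applications*, 170, 1992.

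[18] H. Zhao, R. Tachet des Combes, K. Zhang, and G. Gordon. On learning invariant representations for domain adaptation. In *ICML*, 2019.

# Supplementary Materials

## A Omitted Proofs

We use the following **restriction property**. If $B=ZDZ^{-1}$ is $\Gamma$-admissible of order at least $r+1$, then there is a $\Gamma$-admissible $B'$ of order $r+1$ with $\lambda_{\min}(B')\ge\lambda_{\min}(B)$ and $\sigma_j(B')\le\sigma_j(B)$ for all $j$.

To see this, write $r+1$ columns of $Z$ as $QZ'$, where $Q$ has orthonormal columns and $Z'$ is square. Deleting columns does not increase the condition number. Hence $B'=Q^\top BQ=Z'D'Z'^{-1}$ has the required properties, where $D'$ is the corresponding part of $D$.

### A.1 Proof of Lemma 1

*Proof.* Write $B=ZDZ^{-1}$ and $\lambda=\lambda_{\min}(B)$. After rescaling $Z$, its singular value decomposition is $Z=Q_1W^{1/2}Q_2^\top$ with $\mathrm{tr}\,W=r+1$. The diagonal entries of $W$ have ratio at most $\Gamma$. Choose $p_i$ proportional to $w_i$, and set

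$$A=Q_1^\top BQ_1=W^{1/2}TW^{-1/2},\qquad T=Q_2^\top DQ_2\succeq\lambda I.$$

We prove a slightly stronger claim for later use. Let $F\succeq0$ with $\|F\|=1$. Let $\widetilde W$ be positive diagonal, and suppose that the diagonal entries of $\widetilde WW^{-1}$ have ratio at most $\nu$. Then

$$\|A\widetilde W^{1/2}F\widetilde W^{-1/2}\|\ge\lambda/\nu. \tag{7}$$

Rescale $\widetilde W$ so that $\Delta=(\widetilde WW^{-1})^{1/2}$ satisfies $I\preceq\Delta^2\preceq\nu I$. Put $G=\Delta F\Delta$, so that $G\succeq0$ and $\|G\|\ge1$. We have

$$A\widetilde W^{1/2}F\widetilde W^{-1/2}\Delta^2=W^{1/2}\,TG\,W^{-1/2}.$$

The right side has the same eigenvalues as $G^{1/2}TG^{1/2}\succeq\lambda G$. Its spectral radius, and therefore its norm, is at least $\lambda$. This proves Eq. (7). Taking $\widetilde W=W$ and using Eq. (2) proves the lemma. □

### A.2 Proof of Lemma 2

*Proof.* Let $X_\tau W=YDQ^\top$ be a compact singular value decomposition, with $D\succ0$ of order $k$. By [17], the subgradients of the nuclear norm at this matrix are $YQ^\top+N$, where $Y^\top N=0$, $NQ=0$ and $\|N\|\le1$. The optimality condition of Eq. (4) is

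$$(A-X_\tau)W=\tau(YQ^\top+N)W$$

for some such $N$. Cancelling $W$ gives

$$A-X_\tau=\tau(YQ^\top+N). \tag{8}$$

(a) Eq. (8) gives $\|A-X_\tau\|\le\tau$. It also gives $\tau N=(I-YY^\top)A$, so $\sigma_j(\tau N)\le\min\{\tau,\sigma_j(A)\}$. Therefore,

$$\|A-X_\tau\|_F^2=k\tau^2+\|\tau N\|_F^2\le(k+d)\tau^2+\mathrm{OPT}_d.$$

(b) For any factors, let $X=UV^\top/\sqrt{mn}$. Then $XW=(U/\sqrt m)(WV/\sqrt n)^\top$, and hence

$$2\|XW\|_*\le\|U\|_F^2/m+\|WV\|_F^2/n.$$

Thus the objective in Eq. (3) is at least the objective in Eq. (4) at $X$. If $k\le r$, equality holds at $X_\tau$ for $U=\sqrt m\,YD^{1/2}$ and $V=\sqrt n\,W^{-1}QD^{1/2}$, padded with zero columns. By uniqueness of $X_\tau$, every global minimizer of Eq. (3) has $X=X_\tau$. Its user factors minimize Eq. (1) with $\rho=n\tau$.

(c) Let $H=Q^\top W^{-1}Q$. This matrix is positive definite with condition number at most $\Gamma$. Multiplying Eq. (8) by $Q$ gives $AQ=YB$, where

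$$B=\tau I+DH=H^{-1/2}\big(\tau I+H^{1/2}DH^{1/2}\big)H^{1/2}.$$

The middle factor is symmetric, and all its eigenvalues exceed $\tau$. Hence $B$ is $\Gamma$-admissible and $\lambda_{\min}(B)>\tau$. Since $B=Y^\top AQ$, we have $\sigma_j(B)\le\sigma_j(A)$. The restriction property completes the proof. □

### A.3 Proof of Theorem 1

*Proof.* Lemma 1 gives the lower bound. For $\tau=\Lambda(s,\Gamma)$, the conclusion of Lemma 2(c) would contradict Definition 2. Hence $k\le r$, and Lemma 2(a) and (b) give the upper bound. □

### A.4 Proof of Theorem 2

We use two published results.

**Fact 1** (geometric mean decomposition [8]). Given positive numbers $s_1,\dots,s_k$, there is a real upper triangular matrix with these singular values whose diagonal entries all equal $(s_1\cdots s_k)^{1/k}$.

**Fact 2** (Chebyshev–Blaschke products, going back to Zolotarev; see [11]). Let $\kappa,\kappa_q\in(0,1)$ satisfy $\mu(\kappa_q)=q\mu(\kappa)$. There is a Blaschke product of degree $q$ with real coefficients that maps $[-\sqrt\kappa,\sqrt\kappa]$ into $[-\sqrt{\kappa_q},\sqrt{\kappa_q}]$. It takes the values $\pm\sqrt{\kappa_q}$ alternately at $q+1$ points of the first interval.

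*Proof of (a).* Every $B$ in Definition 2 satisfies $\lambda_{\min}(B)^{r+1}\le\det B\le\prod_js_j$.

Conversely, perturb the diagonal of the matrix in Fact 1 so that its entries are distinct and positive. The result is diagonalizable over $\mathbb R$, and hence $\infty$-admissible. A scalar factor restores the constraints $\sigma_j\le s_j$, and this factor tends to one as the perturbation vanishes. □

*Proof of (b).* Put $x=1/C(\Gamma,q)$ and $\delta=\Gamma^{-1/2}$. Apply Fact 2 with $\kappa=1/\Gamma_q$ and $\kappa_q=1/\Gamma$. The disk automorphism $z\mapsto(z+\sqrt\kappa)/(1+\sqrt\kappa z)$ maps $[-\sqrt\kappa,\sqrt\kappa]$ onto $[0,x]$. Composing with its inverse gives a real Blaschke product $b$ of degree $q$. It satisfies $|b|\le\delta$ on $[0,x]$ and alternates between $\pm\delta$ at points $0\le z_0<\dots<z_q\le x$.

By the alternation, all zeros $a_j$ of $b$ lie in $(0,x)$. After a change of sign if necessary,

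$$b=f/g,\qquad f(z)=\prod_{j=1}^q(z-a_j),\qquad g(z)=\prod_{j=1}^q(1-a_jz).$$

For $|a|<1$ we have the identity

$$\|(I-aN)y\|^2-\|(N-aI)y\|^2=(1-a^2)(\|y\|^2-\|Ny\|^2).$$

Applied to each factor, it shows that $\|N\|\le1$ implies $\|b(N)\|\le1$, and that $\|N\|<1$ implies $\|b(N)\|<1$.

*Upper bound.* Let $B$ be $\Gamma$-admissible of order $r+1$. Choose $B_0$ with $\|B_0\|=\sigma_{d+1}(B)$ and $\mathrm{rank}(B-B_0)\le d$. The equations $(B-B_0)B_0^jy=0$ for $0\le j<q$ impose at most $qd\le r$ linear conditions. Hence there is $y\ne0$ with

$$B^jy=B_0^jy\qquad(0\le j\le q). \tag{9}$$

Suppose that $\lambda_{\min}(B)>\sigma_{d+1}(B)/x$. Rescale so that $\|B_0\|<1$ and $\lambda_{\min}(B)\ge1/x$. Then $g(B_0)$ is invertible, and Eq. (9) gives

$$\|f(B)y\|=\|b(B_0)g(B_0)y\|<\|g(B_0)y\|=\|g(B)y\|.$$

However, $|g(t)/f(t)|=|b(1/t)|\le\delta$ for all $t\ge1/x$. Diagonalizing $B$ gives $\|g(B)f(B)^{-1}\|\le\sqrt\Gamma\,\delta=1$, a contradiction. Thus $\Lambda\le1/x$.

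*Lower bound.* Let $\Theta(z)=\prod_{j=0}^q(z-z_j)/(1-z_jz)$ and $\theta_j=\Theta'(z_j)$. The numbers $\theta_j$ are nonzero and alternate in sign.

In the Hardy space $H^2$ of the unit disk, the reproducing kernels $1/(1-z_jz)$ have Gram matrix $S_{ij}=1/(1-z_iz_j)$. They span the polynomials of degree at most $q$ divided by $\prod_j(1-z_jz)$. The functions $\Theta(z)/(\theta_j(z-z_j))$ belong to this span and, by evaluation at the points $z_i$, form the dual basis. Since $|\Theta|=1$ on the unit circle, their Gram matrix is

$$(S^{-1})_{ij}=S_{ij}/(\theta_i\theta_j).$$

Set $G_{ij}=S_{ij}/\sqrt{|\theta_i\theta_j|}$ and $J=\mathrm{diag}((-1)^j)$. Then $G\succ0$ and $G^{-1}=JGJ$, so $G^{-1/2}=JG^{1/2}J$.

Let $D=\mathrm{diag}(z_j)$ and $N=G^{1/2}DG^{-1/2}$. The matrix $G-DGD$ has entries $|\theta_i\theta_j|^{-1/2}$, so it is positive semidefinite of rank one. The same holds for

$$I-N^\top N=G^{-1/2}(G-DGD)G^{-1/2}.$$

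Hence $\sigma_1(N)=\dots=\sigma_q(N)=1$. By the alternation of $b$,

$$b(N)=\pm\delta\,G^{1/2}JG^{-1/2}=\pm\delta\,GJ.$$

Since $\|b(N)\|\le1$, we obtain $\|G^{-1}\|=\|G\|\le\sqrt\Gamma$. Thus $G^{1/2}$ has condition number at most $\sqrt\Gamma$.

For $\varepsilon>0$, the matrix $B_\varepsilon=(N+\varepsilon I)^{-1}$ is therefore $\Gamma$-admissible. It satisfies $\lambda_{\min}(B_\varepsilon)\ge1/(x+\varepsilon)$ and

$$\sigma_2(B_\varepsilon)=1/\sigma_q(N+\varepsilon I)\to1\qquad(\varepsilon\to0).$$

The direct sum of $d$ copies of $B_\varepsilon/\sigma_2(B_\varepsilon)$ has order $d(q+1)\ge r+1$, and its $(d+1)$-th singular value is one. Applying the restriction property and letting $\varepsilon\to0$ gives $\Lambda\ge1/x$.

*Estimates of the constant.* Eq. (9) gives

$$\lambda_{\min}(B)^q\|y\|/\sqrt\Gamma\le\|B^qy\|\le\sigma_{d+1}(B)^q\|y\|,$$

so $C(\Gamma,q)=\Lambda\le\Gamma^{1/(2q)}$. On $[0,x]$ we have $0<g\le1$, and hence $|f|\le\delta$. By Chebyshev's theorem, a monic polynomial of degree $q$ has maximum modulus at least $2(x/4)^q$ on $[0,x]$. Thus $1/x\ge(2\sqrt\Gamma)^{1/q}/4$. □

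### A.5 Proof of Theorem 3

*Proof.* Write $\Lambda=\Lambda(s,\Gamma)$. Every instance in the definition of $\mathcal E$ has $\|A\|_F\le1$ and $\sigma_{d+1}(A)^2\le\eta$, so $\sigma_j(A)\le s_j$. With $\tau=\Lambda$, Lemma 2 gives $k\le r$ and MSE at most $2r\Lambda^2+\eta$. The choice $B=\sqrt\eta\,I$ shows that $\Lambda^2\ge\eta$. This proves the upper bound in Eq. (5).

For the lower bound, take any $B$ in Definition 2 and apply Lemma 1 to $B/(r+1)$. The resulting matrix $R=(r+1)A$ has $\|R\|\le1$, so its entries lie in $[-1,1]$. It also has $\mathrm{OPT}_d\le\eta$. Every item-side predictor satisfies

$$\mathcal L_{\rm ideal}\ge\mathcal L_{\rm spec}^2\ge\lambda_{\min}(B)^2/(r+1)^2.$$

(a) The lower bound follows from Eq. (5) and Theorem 2(a). For the upper bound, let $l=r+1-d$. Apply the arithmetic–geometric mean inequality separately to the first $d$ and the next $l$ squared singular values:

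$$\Big(\prod_{j\le r+1}\sigma_j(A)^2\Big)^{\frac1{r+1}}\le\Big(\frac{\eta^l}{d^d\,l^l}\Big)^{\frac1{r+1}}\le\frac{2\eta^{l/(r+1)}}{r+1}=:\tau^2.$$

The last inequality uses convexity of $t\log t$. If $k>r$, Lemma 2(c) would give $\tau^{r+1}<\det B\le\prod_{j\le r+1}\sigma_j(A)$, a contradiction. Hence $k\le r$, and the MSE is at most $2r\tau^2+\eta\le5\eta^{l/(r+1)}$.

(b) Theorem 2(b) and scaling give $\Lambda^2\le\Gamma^{1/q}\eta$. The same theorem provides a $\Gamma$-admissible $B$ with $\sigma_{d+1}(B)\le1$ and $\lambda_{\min}(B)\ge\Gamma^{1/(2q)}/4$. For $\eta\le\|B\|^{-2}$, the matrix $\sqrt\eta\,B$ is feasible in Definition 2. Now apply Eq. (5).

(c) Theorem 2 gives $\Lambda^2\le\min\{\Gamma\eta,\eta^{1/(d+1)}\}$. For the converse, let $T$ be the tridiagonal matrix of order $d+1$ with diagonal entries 3 and adjacent entries 1. Then $T\succeq I$. Set

$$t=\min\{\Gamma^{\frac1{2d}},\ \eta^{-\frac1{2(d+1)}}\},\qquad \lambda=3^{-(d+1)}\sqrt\eta\,t^d,\qquad B_{ij}=\lambda T_{ij}t^{j-i}.$$

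The matrix $B$ is diagonally similar to $\lambda T$, through a similarity with condition number $t^d\le\sqrt\Gamma$. Thus it is $\Gamma$-admissible and $\lambda_{\min}(B)\ge\lambda$. Also, $\|B\|\le5\lambda t\le1$.

Deleting the last row and first column leaves a triangular matrix with determinant $(\lambda t)^d$. Hence $\prod_{j\le d}\sigma_j(B)\ge(\lambda t)^d$. Hadamard's inequality for $T$ gives $\det B\le(3\lambda)^{d+1}$, so

$$\sigma_{d+1}(B)\le3^{d+1}\lambda t^{-d}=\sqrt\eta.$$

Therefore $\Lambda^2\ge\lambda^2=9^{-(d+1)}\min\{\Gamma\eta,\eta^{1/(d+1)}\}$, and Eq. (5) completes the proof. □

### A.6 Proof of Theorem 4

*Proof.* Let $A$ be the matrix from Lemma 1 and $\lambda=\lambda_{\min}(B)$. Call the copies of an original user a *type*, and the copies of an original item a *block*. Fix $V$ and $\rho$. Let $e_{t,i}(o)$ be the residual at item $i$ of a user with type $t$ and observation pattern $o\in\{0,1\}^n$.

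Observing item $i$ cannot increase $e_{t,i}^2$ when the other observations are fixed. Indeed, if $v$ minimizes $\phi$ and $v'$ minimizes $\phi+\psi$, adding the two optimality inequalities gives $\psi(v')\le\psi(v)$. By independence, for an item $i$ in block $a$,

$$\mathbb E[e_{t,i}^2]\ge\mathbb E[e_{t,i}^2\mid o_i=1]=\mathbb E[o_ie_{t,i}^2]/p_a.$$

Let $k_a$ be the number of observed items in block $a$. Let $\bar E_{t,a}$ be their mean residual, defined as zero if $k_a=0$. All types have the same pattern distribution, so we may evaluate them on a common random pattern. The Cauchy–Schwarz inequality gives

$$\mathbb E\,\mathcal L_{\rm ideal}\ge\frac1{(r+1)^2}\,\mathbb E\sum_{t,a}\frac{k_a}{Lp_a}\bar E_{t,a}^2. \tag{10}$$

By Chernoff's bounds, all ratios $k_a/(Lp_a)$ lie in $[1/2,2]$ with probability at least

$$1-2(r+1)e^{-L\min_ap_a/8}\ge1/2.$$

Fix such a pattern. On the observed items, the fitted values are obtained by applying a symmetric matrix $S$ to the ratings, where $0\preceq S\preceq I$ and $\mathrm{rank}\,S\le r$. This matrix does not depend on the type. Let the columns of $Q$ be the normalized indicators of the $r+1$ observed blocks. Put $F=I-Q^\top SQ$ and $\widetilde W=\mathrm{diag}(k_a)$. Then $F\succeq0$, $\|F\|=1$, and

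$$\bar E=(r+1)\,A\widetilde W^{1/2}F\widetilde W^{-1/2}.$$

Eq. (7) with $\nu=4$ gives $\|\bar E\|_F\ge(r+1)\lambda/4$. Substituting into Eq. (10) yields $\mathbb E\,\mathcal L_{\rm ideal}\ge\lambda^2/64$ for every fixed $V$ and $\rho$.

Finally, there are finitely many pairs $(t,o)$, and each has positive probability. With probability tending to one as $m\to\infty$, every pair has empirical frequency at least half its probability. This event does not depend on $V$ or $\rho$. Since losses are nonnegative, on this event the realized ideal loss is at least $\lambda^2/128$ for all $V$ and $\rho$. □

### A.7 Proof of Proposition 1

*Proof.* Index the users by $(\xi,\zeta_1,\dots,\zeta_r)\in\{\pm1\}^{r+1}$. Take $2r$ popular items with rating columns $\pm\sqrt\eta\,\zeta_j$, and $8r$ rare items with rating column $\xi$. Give each popular item $\Gamma>4r/\eta$ times the propensity of a rare item. Keeping only the rare columns shows that $\mathrm{OPT}_1\le\eta/5$.

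The vectors $\zeta_1,\dots,\zeta_r,\xi$ are orthogonal. Up to a common factor, the squared singular values of $AW^{1/2}$ are $2\eta\Gamma$ for each $\zeta_j$ and $8r$ for $\xi$. Since $2\eta\Gamma>8r$, the naive loss has a unique minimizer of rank at most $r$. It fits the popular items exactly and predicts zero on the rare items, so its ideal MSE is $4/5$.

This prediction has a factorization in which the popular items have factors $\pm e_j$ and the rare items have factor zero. Both class means vanish. The convex function $\mathrm{CE}(V,\cdot)$ therefore has zero gradient at $\theta=0$, and its infimum is $2\log2$. For every other $V$, the choice $\theta=0$ shows that the infimum is at most $2\log2$.

This factorization thus minimizes both terms of Eq. (6). Every global minimizer must then minimize the naive loss, and so it gives the same prediction. □
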